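\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf A localization theorem for distributions with completely monotone L\'evy density, motivated by Chv\'atal's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be an infinitely divisible distribution whose L\'evy density is completely monotone on each half-line, and let $h_1,\dots,h_k$ be $\mu$-integrable functions. We prove that $\mu$ is a mixture of distributions that give $h_1,\dots,h_k$ the same integrals as $\mu$ does, each being a translated convolution of at most $k$ normal or compound Poisson--exponential distributions. The number $k$ is optimal. As an application, for every $\kappa>0$ we find the infimum of $P(X\le\kappa E[X])$ over all nonnegative $X$ in this class with finite positive mean. It equals $\frac12$ for $\kappa=1$. For $\kappa>1$ it is an explicit number larger than $\frac12$, attained by only one distribution up to scale. A conjecture of Zhou, Lu and Hu on the $F$-distribution follows as a special case.
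\end{abstract}

\section{Introduction and main results}

Let $B(n,p)$ be a binomial random variable. Chv\'atal's theorem says that, for fixed $n\ge2$, the smallest of the probabilities $P(B(n,m/n)\le m)$, $0\le m\le n$, occurs at the integer $m$ nearest to $2n/3$. It was proved for large $n$ in \cite{Ja21} and for all $n$ in \cite{BPR,Su21}.

This theorem has led to the problem of minimizing $P(X\le E[X])$, or more generally $P(X\le\kappa E[X])$, over a family of distributions. The problem has been treated one family at a time: see \cite{SHS-a} for the Gamma family, \cite{LHZ} for the Weibull and Pareto families, and \cite{HLZZ} for the inverse Gaussian and log-normal families, among others. For the $F$-distributions, Zhou, Lu and Hu \cite{ZLH} showed that the infimum is $0$ if $\kappa<1$ and $\frac12$ if $\kappa=1$. They conjectured that it exceeds $\frac12$ if $\kappa>1$.

In this paper we solve the problem for an infinite-dimensional class that contains the $F$-distributions. The solution comes from a structure theorem, which reduces linear extremal problems with finitely many constraints on this class to finitely many parameters.

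Let $\B$ be the set of infinitely divisible distributions on $\R$ whose L\'evy measure has a density $\ell$ such that $\ell(y)$ and $\ell(-y)$ are completely monotone on $(0,\infty)$. The Gaussian part and the drift are arbitrary. This is the Goldie--Steutel--Bondesson class (\cite{BMS,Bo92}). Let $\B_+$ consist of the members of $\B$ that are concentrated on $[0,\infty)$. Both classes are closed under convolution and positive scaling.

The class $\B_+$ contains all generalized Gamma convolutions. Hence it contains the $F$, Gamma, inverse Gaussian, log-normal and Pareto distributions, and the Weibull distributions with shape parameter at most $1$ (see \cite{Bo92}). The class $\B$ also contains the stable, Student, logistic and generalized hyperbolic distributions, and the distribution of every quadratic polynomial in Gaussian variables.

For $\theta>0$, let
$$
Y_\theta:=\xi_1+\dots+\xi_{N_\theta},
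$$
where $N_\theta$ is Poisson with mean $\theta$, the $\xi_j$ are exponential with mean $1$, and all are independent. Let $\EE_k\subset\B$ be the set of distributions of $m+W_1+\dots+W_k$, where $m\in\R$ and the $W_i$ are independent, each being either centered normal or of the form $a(Y_\theta-\theta)$ with $a\in\R$. Equivalently, $\nu\in\EE_k$ if its characteristic function is $\hat\nu(t)=e^{\psi(\ii t)}$ with
\begin{equation}\label{psi}
\psi(z)=mz+\sum_{i=1}^k\tau_i\frac{z^2}{1-a_iz},\qquad m\in\R,\ \tau_i\ge0,\ a_i\in\R.
\end{equation}
Here $\tau_i=\theta_ia_i^2$ if $a_i\ne0$, and $a_i=0$ gives a normal summand with variance $2\tau_i$. A member of $\EE_k$ is concentrated on $[0,\infty)$ exactly when it is the distribution of
\begin{equation}\label{pos}
b+a_1Y_{\theta_1}+\dots+a_kY_{\theta_k},\qquad b\ge0,\ a_i\ge0,
\end{equation}
with independent summands. We write $\nu(h):=\int h\,d\nu$, and give sets of distributions the topology of weak convergence.

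Our first result is the structure theorem.

\begin{thm}\label{thm-loc}
Let $\mu\in\B$, $k\ge1$, and let $h_1,\dots,h_k$ be real $\mu$-integrable Borel functions. Then there is a Borel probability measure $Q$ on $\EE_k$ such that
$$
\mu(A)=\int_{\EE_k}\nu(A)\,Q(d\nu)\quad\mbox{for every Borel set }A\subset\R,
$$
and, for $Q$-almost every $\nu$,
$$
\nu(h_j)=\mu(h_j),\qquad j=1,\dots,k.
$$
If $\mu\in\B_+$, then $Q$-almost every $\nu$ has the form (\ref{pos}).

For no $k$ can $\EE_k$ be replaced by $\EE_{k-1}$ in this statement, even if we consider only $\mu\in\B_+$ and $h_j(x)=x^j$.
\end{thm}

Our second result solves the problem described above. Let $I_0$ and $I_1$ be the modified Bessel functions of the first kind. For $\kappa>1$, let $\theta_\kappa$ be the unique positive solution of
\begin{equation}\label{theta}
I_0(2\sqrt\kappa\,\theta)=\sqrt\kappa\,I_1(2\sqrt\kappa\,\theta),
\end{equation}
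and put
$$
p_*(\kappa):=P\big(N_{\theta_\kappa}\le N'_{\kappa\theta_\kappa}\big),
$$
where $N_\theta$ and $N'_x$ are independent Poisson variables with means $\theta$ and $x$.

\begin{thm}\label{thm-chv}
Let $X$ range over all random variables with distribution in $\B_+$ and $0<E[X]<\infty$. Then
$$
\inf_XP(X\le\kappa E[X])=
\begin{cases}
0,&\mbox{if}\quad 0<\kappa<1,\\
\frac12,&\mbox{if}\quad\kappa=1,\\
p_*(\kappa)>\frac12,&\mbox{if}\quad\kappa>1.
\end{cases}
$$
Every such $X$ satisfies
\begin{equation}\label{mad}
P(X\le E[X])>\frac12+\frac{E|X-E[X]|}{8E[X]},
\end{equation}
and $8$ cannot be replaced by a smaller positive constant. For $\kappa>1$, the infimum is attained if and only if $X$ is distributed as a positive multiple of $Y_{\theta_\kappa}$. Moreover,
\begin{equation}\label{asy}
p_*(\kappa)-\frac12\sim\sqrt{\frac{\kappa-1}{2\pi}}\quad(\kappa\downarrow1),\qquad
1-p_*(\kappa)\sim\frac1{e\kappa}\quad(\kappa\to\infty).
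\end{equation}
\end{thm}

\begin{rem}\rm
(i) Let $X_{d_1,d_2}$ be an $F$-random variable with $d_2>2$. Theorem \ref{thm-chv} gives
$$
\inf_{d_1,d_2}P\big(X_{d_1,d_2}\le\kappa E[X_{d_1,d_2}]\big)\ge p_*(\kappa)>\frac12,\qquad\kappa>1,
$$
which proves the conjecture in \cite{ZLH}. The same bound holds for every positive linear combination of independent $F$, Gamma, noncentral $\chi^2$, inverse Gaussian, log-normal and Pareto variables with finite means. Chv\'atal's probabilities are covered too. Indeed, writing both sides as incomplete beta functions shows that, for $1\le m\le n-1$,
$$
P(B(n,m/n)\le m)=P\big(X_{d_1,d_2}\le E[X_{d_1,d_2}]\big),\quad d_1=2(n-m),\ d_2=2(m+1).
$$

(ii) By Theorem \ref{thm-loc}, for a bounded Borel function $h_0$, the supremum and the infimum of $\mu(h_0)$ over
$$
\{\mu\in\B:\ \mu(h_1)=b_1,\dots,\mu(h_k)=b_k\}
$$
do not change when $\B$ is replaced by the $(2k+1)$-parameter family $\EE_k$. The same holds for $\B_+$ and the family (\ref{pos}). For example, the extreme values over $\B$ of $P\big(|X-E[X]|\le y\sqrt{{\rm Var}(X)}\big)$ are those over the three-parameter family of standardized members of $\EE_2$. Probabilities of this kind were studied for particular families in \cite{HST,SHS-a,SHS-b}.

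(iii) The closest earlier result to Theorem \ref{thm-chv} that we know is due to Sz\'ekely and Bakirov \cite{SB}. They solved the corresponding problem for nonnegative quadratic forms in centered Gaussian variables, which form a subclass of $\B_+$. See \cite{RS} for weighted sums of Gamma variables. For generalized Gamma convolutions, the bound $P(X\le E[X])\ge\frac12$ can also be deduced from Kwapie\'n's theorem \cite{Kw} on convex functions of Gaussian vectors. Mean--median inequalities for the generalized hyperbolic and related families were recently proved in \cite{GO}.

For an arbitrary nonnegative infinitely divisible $X$ with finite mean, Ling's solution \cite{Ling} of Samuels' conjecture (see also \cite{HN}) implies $P(X\le\kappa E[X])\ge e^{-1/\kappa}$ for $\kappa>1$. Poisson variables show that this is sharp. So infinite divisibility alone does not give the bound $\frac12$.

(iv) Theorem \ref{thm-loc} is modeled on two known principles. One is the reduction of moment problems with $k$ constraints to distributions on $k+1$ points (see \cite{Wi}). The other is localization for log-concave measures (\cite{LS,FG}). Our proof perturbs the characteristic function by a factor $1\pm\varepsilon\sigma$, in the spirit of Eldan's stochastic localization \cite{El}, where it is the density that is perturbed. Varying two scale parameters against each other, with the help of partial fractions, is a familiar device for Gamma sums (\cite{SB,RS}). The new point is Lemma \ref{lem-split}: up to third order, the perturbed function is again the characteristic function of a member of $\B$, with no additional summands.
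\end{rem}

\section{Proofs}

For $a\in\R$ and $z\in\ii\R$, define
$$
u_a(z):=\frac z{1-az},\qquad v_a(z):=\frac{z^2}{1-az}.
$$
Direct computation gives
\begin{equation}\label{alg}
u_a=z+av_a,\qquad u_a^2=v_a+a\,\partial_av_a,\qquad u_au_{a'}=\frac{av_a-a'v_{a'}}{a-a'}\quad(a\ne a').
\end{equation}
Note also that the distribution given by (\ref{psi}) has second moment
\begin{equation}\label{second}
\nu(x^2)=m^2+2\sum_i\tau_i.
\end{equation}

\subsection{The localization theorem}

We need four lemmas. The first contains the main idea.

\begin{lem}\label{lem-split}
Let $\nu\in\EE_r$ have exponent $\psi=mz+\sum_{i=1}^r\tau_iv_{a_i}$, where the $\tau_i$ are positive and the $a_i$ are distinct. Let $c_1,\dots,c_r$ be real numbers, not all zero, and put $\sigma:=\sum_ic_iu_{a_i}$. Then $\sigma$ is a nonzero rational function. For all real $\varepsilon$ near $0$, there is $\nu_\varepsilon\in\EE_r$, with parameters satisfying $|a_i(\varepsilon)|\le|a_i|$, such that $\nu_\varepsilon(x^2)$ is an affine function of $\varepsilon$ and
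\begin{equation}\label{split}
\hat\nu_\varepsilon(t)=\hat\nu(t)\big(1+\varepsilon\sigma(\ii t)\big)+O(|\varepsilon|^3),
\end{equation}
uniformly for $t$ in compact sets.
\end{lem}
{\bf Proof.} Since $\sigma(1/w)=\sum_ic_i/(w-a_i)$ and the $a_i$ are distinct, $\sigma$ is not identically zero. By (\ref{alg}),
\begin{equation}\label{sig}
\sigma=\Big(\sum_ic_i\Big)z+\sum_ic_ia_iv_{a_i},\qquad
\sigma^2=\sum_id_iv_{a_i}+\sum_ic_i^2a_i\,\partial_av_a\big|_{a=a_i},
\end{equation}
where
$$
d_i:=c_i^2+2c_ia_i\sum_{j\ne i}\frac{c_j}{a_i-a_j}.
$$
Define $\nu_\varepsilon$ by the parameters
\begin{gather*}
m(\varepsilon):=m+\varepsilon\sum_ic_i,\qquad
\tau_i(\varepsilon):=\tau_i+\varepsilon c_ia_i-\frac{\varepsilon^2}2d_i,\\
a_i(\varepsilon):=a_i\Big(1-\frac{\varepsilon^2c_i^2}{2\tau_i}\Big).
\end{gather*}
For small $|\varepsilon|$ we have $\tau_i(\varepsilon)>0$ and $|a_i(\varepsilon)|\le|a_i|$. The function $v_a(z)$ is smooth on $\R\times\ii\R$. Hence Taylor's formula and (\ref{sig}) show that the exponent of $\nu_\varepsilon$ is
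$$
\psi+\varepsilon\sigma-\frac{\varepsilon^2}2\sigma^2+O(|\varepsilon|^3),
$$
uniformly on compact subsets of $\ii\R$. When we exponentiate, the terms of order $\varepsilon^2$ cancel, and (\ref{split}) follows.

Finally, pairing the terms $(i,j)$ and $(j,i)$ gives $\sum_id_i=(\sum_ic_i)^2$. So the coefficient of $\varepsilon^2$ in $m(\varepsilon)^2+2\sum_i\tau_i(\varepsilon)$ is zero, and $\nu_\varepsilon(x^2)$ is affine by (\ref{second}). \hfill$\Box$

\begin{lem}\label{lem-top}
(i) For each $k$, the set $\EE_k$ is weakly closed in the set of all distributions on $\R$.

(ii) Every $\mu\in\B$ is a weak limit of members of $\bigcup_n\EE_n$.
\end{lem}
{\bf Proof.} (i) Let $\nu_n\in\EE_k$ have parameters $m_n,\tau_{i,n},a_{i,n}$, and suppose that $\nu_n\to\nu$. For all small $t>0$,
\begin{equation}\label{mod}
\sum_{i=1}^k\frac{\tau_{i,n}t^2}{1+a_{i,n}^2t^2}=-\log|\hat\nu_n(t)|\longrightarrow-\log|\hat\nu(t)|<\infty.
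\end{equation}
Pass to a subsequence along which each $a_{i,n}$ converges in $[-\infty,\infty]$.

If the limit is finite, then $\tau_{i,n}$ is bounded by (\ref{mod}). Along a further subsequence, the summand $W_{i,n}$ then converges in distribution to a summand of the allowed form. If the limit is infinite, then $\theta_{i,n}=\tau_{i,n}/a_{i,n}^2$ satisfies $\limsup_n\theta_{i,n}\le-\log|\hat\nu(t)|$ for all small $t>0$. Thus $\theta_{i,n}\to0$, and $W_{i,n}$ equals the constant $-a_{i,n}\theta_{i,n}$ with probability tending to $1$.

Consequently $\nu$ is a limit of translates of distributions that converge to a member of $\EE_k$. By tightness the translations are bounded. Hence $\nu\in\EE_k$.

(ii) By Bernstein's theorem, the L\'evy measure of $\mu$ has the form $\int P(a\xi_1\in\cdot)\,\Theta(da)$, where $\Theta$ is a measure on $\R\setminus\{0\}$ that is finite on compact sets. Replace $\Theta$ by its restriction $\Theta_n$ to $\{1/n\le|a|\le n\}$, and keep the other terms of the L\'evy--Khintchine formula. By dominated convergence, the resulting distributions converge to $\mu$. Each is the convolution of a possibly degenerate normal distribution with the compound Poisson distribution that has exponent
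$$
\int\frac{az}{1-az}\,\Theta_n(da).
$$
It remains to approximate $\Theta_n$ weakly by finitely supported measures. \hfill$\Box$

\bigskip

Let $\D$ be the real vector space of functions
$$
g(x)=\int_\R e^{\ii tx}\gamma(t)\,dt,
$$
where $\gamma$ is continuous, has compact support, and satisfies $\gamma(-t)=\overline{\gamma(t)}$. These functions are real and belong to $C_0(\R)$, and $\nu(g)=\int\gamma(t)\hat\nu(t)\,dt$ for every distribution $\nu$. The space $\D$ contains the convolutions of real compactly supported continuous functions with Fej\'er kernels. It is therefore dense in $C_0(\R)$, and in $L^1(\mu)$ for every distribution $\mu$.

\begin{lem}\label{lem-max}
Let $g_0,\dots,g_k\in\D$, $b_1,\dots,b_k\in\R$ and $L\ge0$, and put
$$
J(\nu):=\nu(g_0)-L\sum_{j=1}^k\big(\nu(g_j)-b_j\big)^2.
$$
Then $J(\mu)\le\sup_{\nu\in\EE_k}J(\nu)$ for every $\mu\in\B$.
\end{lem}
{\bf Proof.} The functional $J$ is bounded and weakly continuous. By Lemma \ref{lem-top}(ii), we may assume that $\mu\in\EE_n$ for some $n$. Choose $A$ such that its parameters $a_i$ lie in $[-A,A]$. Fix $\eta>0$, and consider
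$$
\Lambda(\nu):=J(\nu)+\eta\int_{-1}^1|\hat\nu(t)|^2dt-\eta\,\nu(x^2)
$$
as a function of the parameters $(m,\tau,a)\in\R\times[0,\infty)^n\times[-A,A]^n$. It is continuous, and by (\ref{second}) it tends to $-\infty$ at infinity. So it attains its maximum at some distribution $\nu$.

Merge the terms of the exponent of $\nu$ that have equal $a_i$, and drop those with $\tau_i=0$. Let $r$ terms remain. We claim that $r\le k$.

Suppose that $r>k$, and let $\gamma_j$ correspond to $g_j$. Consider the homogeneous linear system
$$
\sum_{i=1}^rc_i\int_\R\gamma_j(t)\hat\nu(t)u_{a_i}(\ii t)\,dt=0,\qquad j=1,\dots,k.
$$
Its coefficients are real, because each integrand is conjugated when $t$ is replaced by $-t$. Since $r>k$, the system has a nonzero real solution. Apply Lemma \ref{lem-split} to this solution. For small $|\varepsilon|$, the distributions $\nu_\varepsilon$ belong to the set over which $\Lambda$ was maximized. By that lemma,
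\begin{align*}
\nu_{\pm\varepsilon}(g_j)&=\nu(g_j)+O(|\varepsilon|^3),\qquad j=1,\dots,k,\\
\nu_\varepsilon(g_0)+\nu_{-\varepsilon}(g_0)&=2\nu(g_0)+O(|\varepsilon|^3),\\
\nu_\varepsilon(x^2)+\nu_{-\varepsilon}(x^2)&=2\nu(x^2),\\
|\hat\nu_\varepsilon(t)|^2+|\hat\nu_{-\varepsilon}(t)|^2&=2|\hat\nu(t)|^2\big(1+\varepsilon^2|\sigma(\ii t)|^2\big)+O(|\varepsilon|^3).
\end{align*}
Therefore
$$
\Lambda(\nu_\varepsilon)+\Lambda(\nu_{-\varepsilon})-2\Lambda(\nu)
=2\eta\varepsilon^2\int_{-1}^1|\hat\nu(t)\sigma(\ii t)|^2dt+O(|\varepsilon|^3).
$$
The integral is positive, since $\hat\nu$ has no zeros and $\sigma$ has finitely many. For small $\varepsilon\ne0$ this contradicts the maximality of $\nu$, and the claim is proved.

Thus $\nu\in\EE_k$, and
$$
J(\mu)-\eta\,\mu(x^2)\le\Lambda(\mu)\le\Lambda(\nu)\le\sup_{\EE_k}J+2\eta.
$$
Letting $\eta\downarrow0$ completes the proof. \hfill$\Box$

\bigskip

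For a Borel probability measure $Q$ on $\EE_k$, write $\overline Q:=\int\nu\,Q(d\nu)$ for the corresponding mixture.

\begin{lem}\label{lem-tight}
Let $Q_n$ be Borel probability measures on $\EE_k$ such that $\overline{Q_n}$ converges weakly to a distribution $\mu$. Then a subsequence of $(Q_n)$ converges weakly to a probability measure $Q$ on $\EE_k$, and $\overline Q=\mu$.
\end{lem}
{\bf Proof.} Given $\eta>0$, choose compact sets $K_l\subset\R$ such that $\overline{Q_n}(K_l^c)\le\eta4^{-l}$ for all $n$ and all $l\ge1$. The set
$$
\{\nu\in\EE_k:\ \nu(K_l^c)\le2^{-l}\mbox{ for all }l\ge1\}
$$
is compact, by Prokhorov's theorem and Lemma \ref{lem-top}(i). By Markov's inequality, its $Q_n$-measure is at least $1-\eta$. So $(Q_n)$ is tight, and has a subsequential limit $Q$. For bounded continuous $g$, the map $\nu\mapsto\nu(g)$ is bounded and continuous. Hence $\overline Q(g)=\mu(g)$. \hfill$\Box$

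\bigskip

\noindent{\bf Proof of Theorem \ref{thm-loc}.}

{\it Step 1: the case $h_1,\dots,h_k\in\D$.} Put
$$
R(\nu):=\sum_{j=1}^k\big(\nu(h_j)-\mu(h_j)\big)^2,
$$
and choose a sequence $f_1,f_2,\dots$ in $\D$ that is dense in $C_0(\R)$. Let $C_n\subset\R^{n+1}$ be the closed convex hull of
$$
\big\{(\nu(f_1),\dots,\nu(f_n),s):\ \nu\in\EE_k,\ s\ge R(\nu)\big\}.
$$
We claim that $(\mu(f_1),\dots,\mu(f_n),0)\in C_n$. Otherwise, strict separation gives a linear combination $g_0$ of $f_1,\dots,f_n$ and a real number $L$ such that
$$
\mu(g_0)>\sup\{\nu(g_0)-Ls:\ \nu\in\EE_k,\ s\ge R(\nu)\}.
$$
Here $L\ge0$, because $s$ can be arbitrarily large. As $R(\mu)=0$, this contradicts Lemma \ref{lem-max}.

By the claim, there are finitely supported probability measures $Q_n$ on $\EE_k$ with
$$
\max_{l\le n}\big|\overline{Q_n}(f_l)-\mu(f_l)\big|<\frac1n,\qquad\int R\,dQ_n<\frac1n.
$$
Then $\overline{Q_n}\to\mu$ vaguely, and hence weakly, since $\mu$ is a probability measure. Let $Q$ be given by Lemma \ref{lem-tight}. Since $R$ is bounded and continuous, $\int R\,dQ=0$. So $Q$ has the required properties.

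{\it Step 2: integrable $h_1,\dots,h_k$.} If $\overline Q=\mu$ and $h\in L^1(\mu)$, then $\int\nu(|h|)\,Q(d\nu)=\mu(|h|)$. Hence $h$ is $\nu$-integrable for $Q$-almost every $\nu$, and
$$
T_Q(h):=\int|\nu(h)-\mu(h)|\,Q(d\nu)
$$
is a seminorm on $L^1(\mu)$ with $T_Q(h)\le2\mu(|h|)$.

Choose $g_{j,n}\in\D$ with $g_{j,n}\to h_j$ in $L^1(\mu)$. Step 1 gives measures $Q_n$ with $\overline{Q_n}=\mu$ and $T_{Q_n}(g_{j,n})=0$ for $j=1,\dots,k$. By Lemma \ref{lem-tight} we may assume that $Q_n\to Q$, where $\overline Q=\mu$. For each fixed $l$,
$$
T_Q(g_{j,l})=\lim_nT_{Q_n}(g_{j,l})\le\lim_n2\mu(|g_{j,l}-g_{j,n}|)=2\mu(|g_{j,l}-h_j|).
$$
It follows that $T_Q(h_j)\le4\mu(|g_{j,l}-h_j|)$ for every $l$, and so $T_Q(h_j)=0$. This proves the decomposition. If $\mu\in\B_+$, then $\nu((-\infty,0))=0$ for $Q$-almost every $\nu$, and such $\nu$ have the form (\ref{pos}).

{\it Step 3: optimality of $k$.} For $0<\lambda<1$, let $\mu_\lambda$ be the distribution of $\sum_{i=1}^k iY_\lambda^{(i)}$, where the $Y_\lambda^{(i)}$ are independent copies of $Y_\lambda$. Suppose that every $\mu_\lambda$ is a mixture of members of $\EE_{k-1}$ having the same first $k$ moments as $\mu_\lambda$.

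Almost every component $\nu$ is concentrated on $[0,\infty)$ and satisfies $\nu(e^{sx})<\infty$ for all rational $s<1/k$. Since $E[e^{sY_\theta}]=\infty$ for $s\ge1$, such a $\nu$ is the distribution of $b+\sum_{i<k}a_iY_{\theta_i}$ with $b\ge0$ and $0\le a_i\le k$. Its $j$th cumulant is
$$
\lambda\,j!\int a^{j-1}\rho_\nu(da),\qquad\mbox{where}\quad
\rho_\nu:=\frac1\lambda\Big(b\,\delta_0+\sum_{i<k}\theta_ia_i\,\delta_{a_i}\Big).
$$
The same formula holds for $\mu_\lambda$ with the measure $\rho_0:=\sum_{i=1}^ki\,\delta_i$. Hence $\rho_\nu$ belongs to the set $M$ of measures $\rho$ on $[0,k]$ that are carried by $0$ and at most $k-1$ other points, and satisfy
\begin{equation}\label{vand}
\int a^j\rho(da)=\int a^j\rho_0(da),\qquad j=0,\dots,k-1.
\end{equation}
The set $M$ is weakly compact.

For fixed $j$, the $j$th cumulants of $\mu_\lambda$ and of its components are $O(\lambda)$, uniformly over the components. So the $j$th moments differ from the $j$th cumulants by $O(\lambda^2)$. Averaging over the components, we see that every moment of the average of $\rho_\nu$ tends to the corresponding moment of $\rho_0$ as $\lambda\downarrow0$.

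By compactness, there is therefore a random element $\rho$ of $M$ with mean measure $\rho_0$. Almost surely $\rho$ is carried by $\{1,\dots,k\}$. Then (\ref{vand}) is a Vandermonde system, which forces $\rho=\rho_0$. But $\rho_0\notin M$, a contradiction. \hfill$\Box$

\subsection{Theorem \ref{thm-chv}: case $\kappa\le1$}

Let $X$ be as in Theorem \ref{thm-chv}, and put $m:=E[X]$. Apply Theorem \ref{thm-loc} with $k=1$ and $h_1(x)=x$. It shows that the distribution of $X$ is a mixture of the point mass at $m$ and of distributions of variables
\begin{equation}\label{comp}
Z=b+aY_\theta,\qquad b\ge0,\quad a,\theta>0,\quad b+a\theta=m.
\end{equation}

Regard $\xi_1,\xi_2,\dots$ as the waiting times of a Poisson process $(N'_x)_{x\ge0}$ of rate $1$. Then $Y_\theta$ is the time of its $N_\theta$th arrival, so
\begin{equation}\label{p}
p(\theta,x):=P(Y_\theta\le x)=P(N_\theta\le N'_x).
\end{equation}
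The power series of $I_0$ and $I_1$ give, for $\theta,x>0$,
\begin{equation}\label{bes}
\begin{split}
P(N_\theta=N'_x)&=e^{-\theta-x}I_0(2\sqrt{\theta x}),\\
P(N_\theta=N'_x+1)&=e^{-\theta-x}\sqrt{\theta/x}\,I_1(2\sqrt{\theta x}).
\end{split}
\end{equation}
Since $I_0(u)=\frac1\pi\int_0^\pi e^{u\cos\phi}d\phi$ and $I_1=I_0'$, the ratio $I_1(u)/I_0(u)$ is the mean of $\cos\phi$ under the weight $e^{u\cos\phi}$. Its derivative is the corresponding variance. So this ratio increases strictly from $0$ to $1$ on $[0,\infty)$. We also use the standard expansion
\begin{equation}\label{large}
I_j(u)=\frac{e^u}{\sqrt{2\pi u}}\Big(1-\frac{4j^2-1}{8u}+O(u^{-2})\Big),\qquad u\to\infty.
\end{equation}

Put $\pi_j:=P(N_\theta-N'_\theta=j)=e^{-2\theta}I_j(2\theta)$ for $j=0,1$. The variable $N_\theta-N'_\theta$ is symmetric, so (\ref{p}) gives
\begin{equation}\label{half}
P(Z\le m)=p(\theta,\theta)=\frac12+\frac{\pi_0}2.
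\end{equation}
By lack of memory, and the identity $E[N_\theta f(N_\theta)]=\theta E[f(N_\theta+1)]$,
\begin{align*}
E[(Y_\theta-\theta)^+]&=E[(N_\theta-N'_\theta)^+]\\
&=\theta\big(P(N_\theta+1>N'_\theta)-P(N_\theta>N'_\theta+1)\big)=\theta(\pi_0+\pi_1).
\end{align*}
As $\pi_1<\pi_0$ and $a\theta\le m$, we obtain
\begin{equation}\label{madZ}
E|Z-m|=2a\theta(\pi_0+\pi_1)<4m\pi_0=8m\Big(P(Z\le m)-\frac12\Big).
\end{equation}
The strict inequality between the two ends of (\ref{madZ}) also holds for the constant $m$. For fixed $m$, both ends are affine in the distribution. Integrating over the mixture gives (\ref{mad}).

Now take $X=Y_\theta$ and let $\theta\to\infty$. By (\ref{large}), $\pi_0\to0$ and $\pi_1/\pi_0\to1$. Thus (\ref{half}) shows that the infimum for $\kappa=1$ is $\frac12$, and (\ref{madZ}) shows that the constant $8$ is optimal. Finally, $Y_\theta/\theta\to1$ in probability, so the infimum is $0$ for $\kappa<1$.

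\subsection{Theorem \ref{thm-chv}: case $\kappa>1$}

Differentiating the Poisson probabilities in (\ref{p}), we get
$$
\partial_\theta p(\theta,x)=-P(N_\theta=N'_x),\qquad\partial_xp(\theta,x)=P(N_\theta=N'_x+1)>0.
$$
Hence, by (\ref{bes}),
$$
\frac d{d\theta}\,p(\theta,\kappa\theta)=e^{-(1+\kappa)\theta}\Big(\sqrt\kappa\,I_1(2\sqrt\kappa\,\theta)-I_0(2\sqrt\kappa\,\theta)\Big).
$$
Since $I_1/I_0$ increases strictly from $0$ to $1$, equation (\ref{theta}) has exactly one positive solution $\theta_\kappa$. The derivative is negative to the left of $\theta_\kappa$ and positive to the right. So $\theta_\kappa$ is the unique minimizer of $p(\theta,\kappa\theta)$, and the minimum is $p_*(\kappa)$. By (\ref{half}),
$$
1>p_*(\kappa)>p(\theta_\kappa,\theta_\kappa)>\frac12.
$$

For $Z$ as in (\ref{comp}), we have
$$
P(Z\le\kappa m)=p\Big(\theta,\ \kappa\theta+\frac{(\kappa-1)b}a\Big)\ge p(\theta,\kappa\theta)\ge p_*(\kappa).
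$$
Equality holds throughout if and only if $b=0$ and $\theta=\theta_\kappa$, and then $a=m/\theta_\kappa$. For the point mass at $m$, the probability is $1$. Integrating over the mixture gives $P(X\le\kappa m)\ge p_*(\kappa)$. Equality holds if and only if almost every component is the distribution of $(m/\theta_\kappa)Y_{\theta_\kappa}$, in which case $X$ has this distribution too.

It remains to prove (\ref{asy}). Write $\theta=\theta_\kappa$. As $\kappa\downarrow1$, we have $\theta\to\infty$. By (\ref{large}), $I_1(u)/I_0(u)=1-\frac1{2u}+O(u^{-2})$, so (\ref{theta}) gives $(\kappa-1)\theta\to\frac12$. By (\ref{bes}) and (\ref{large}), both $\pi_0$ and $\partial_xp(\theta,x)$ are asymptotic to $(4\pi\theta)^{-1/2}$, uniformly for $\theta\le x\le\kappa\theta$. Therefore
$$
p_*(\kappa)-\frac12=\frac{\pi_0}2+\int_\theta^{\kappa\theta}\partial_xp(\theta,x)\,dx\sim\frac1{\sqrt{4\pi\theta}}\sim\sqrt{\frac{\kappa-1}{2\pi}}.
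$$
As $\kappa\to\infty$, equation (\ref{theta}) gives $\sqrt\kappa\,\theta\to0$. Since $I_1(u)/I_0(u)\sim u/2$ as $u\downarrow0$, it then gives $\kappa\theta\to1$. Hence
$$
1-p_*(\kappa)=P(N_\theta=1,\ N'_{\kappa\theta}=0)+O(\theta^2)=\theta e^{-\theta-\kappa\theta}+O(\theta^2)\sim\frac1{e\kappa}.
$$
The proof of Theorem \ref{thm-chv} is complete. \hfill$\Box$

\bigskip

Table 1 compares rounded values of $p_*(\kappa)$ with the numerical minima over the $F$-distributions reported in \cite{ZLH}. These values are not used in the proofs.

\begin{table}[htbp]
\centering
\caption{The infimum of $P(X\le\kappa E[X])$ for several values of $\kappa$}
\medskip
\begin{tabular}{c|c|c|c}
\hline
$\kappa$ & $\theta_\kappa$ & over $\B_+$ & over the $F$-distributions \cite{ZLH}\\
\hline
1.05 & 10.25 & 0.588 & 0.601\\
1.5 & 1.26 & 0.746 & 0.777\\
4 & 0.290 & 0.908 & 0.950\\
8 & 0.134 & 0.954 & 0.984\\
16 & 0.065 & 0.977 & 0.994\\
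\hline
\end{tabular}
\end{table}

\begin{rem}\rm
For $\kappa>1$, the bound $p_*(\kappa)$ is sharp for the class $\B_+$. We do not claim that it is sharp for the $F$-distributions alone. The proof of Theorem \ref{thm-loc} rests on the identities (\ref{alg}), which are special to exponential jumps. It gives no decomposition for L\'evy densities that are merely monotone.
\end{rem}

\end{document}
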